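# The Price of an Unknown Future Budget in Sequential Budgeted Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

When reward feedback is rationed, an agent must spend its allowance without knowing when more will arrive. Efroni, Merlis, Saha and Mannor (2021) showed that Confidence-Budget Matching (CBM) has regret $\tilde O(d/\sqrt B)$ per round in linear bandits with adversarial contexts and $B$ queries. They asked whether knowing the future budget is ever useful. We show that it is, and determine how far their bound can be improved. With $2\le A\le d$ arms and $B\ge Ad^2$, the best per-round regret that can be guaranteed on each of $M$ long time windows is $\sqrt{d/B}\,\min\{(AM)^{1/4},\sqrt d\}$, up to a factor $O(\log B)$. Hence CBM is near-optimal even for two arms once $M\ge d^2$. An unknown future budget acts like $M\approx\log T$ windows. On a family of two-armed problems, it multiplies the minimax regret by $\Theta(\min\{(\log T)^{1/4},\sqrt d\})$. For $S$ tabular contexts, the corresponding factor is $\Theta(\sqrt{\log\min\{S,\log T\}})$. The lower bounds use an adversary that forges the feedback of a hard window in all the other windows.

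## 1 Introduction

Many learning systems pay for their feedback. Ratings are requested from users and labels are bought from annotators, so only some decisions can be evaluated. In the model of Efroni et al. (2021), the number of reward queries up to round $t$ may not exceed a non-decreasing budget $B(t)$, which is revealed online.

Their CBM principle queries a reward when its confidence interval is wide relative to the current budget. In linear bandits with adaptive contexts, it has regret
$$\tilde O\Big(d\sqrt T+\sum_{t=1}^T\frac{d}{\sqrt{B(t)}}\Big).$$
They match this with a lower bound that holds even when the budget is known in advance. They leave open whether, and when, such knowledge helps.

Their lower bound uses the whole cube $[-1,1]^d$ as the action set. With two arms, an agent that knows how long its budget must last can do better. It spreads its queries at random over that period and replaces $d$ by about $\sqrt d$. This leads to our question:

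> *How much of this improvement survives when the agent does not know how long its budget must last?*

We answer it through a more basic problem, in which one budget must keep the regret small on each of $M$ time windows. Splitting the budget evenly multiplies the regret by $\sqrt M$. One might instead hope to pay nothing, since the reward model never changes. We prove that the correct factor in linear bandits is $M^{1/4}$, until the rate reaches that of CBM. The matching algorithm adds random queries, which we call audits, to CBM. In tabular problems the factor is only $\sqrt{\log M}$. Taking windows of doubling length then gives the price of an unknown future budget in both models.

## 2 Preliminaries

In round $t\in[T]$, the agent sees a context $u_t$, plays an arm $a_t$, and decides whether to query the reward $R_t$. Unqueried rewards are not observed. Let $\mu_t(a)$ be the mean reward of arm $a$. The regret on a set of rounds $I$ is
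$$\mathrm{Reg}(I)=\sum_{t\in I}\Big(\max_a\mu_t(a)-\mu_t(a_t)\Big),$$
and $\mathrm{Reg}(T)=\mathrm{Reg}([T])$.

**Linear Contextual Bandits.** A context is a list $x_{t,1},\dots,x_{t,A}$ in the unit ball of $\mathbb R^d$, with $A\ge2$. The means are $\mu_t(a)=\langle x_{t,a},\theta\rangle$ for a fixed $\theta$ with $\|\theta\|\le1$. The noise is i.i.d. $N(0,1)$.

**Contextual Multi-Armed Bandits (CMABs).** There are $S$ contexts and two arms. Each context-arm pair has a fixed reward distribution on $[0,1]$.

**Adversaries and Budgets.** An *instance* is a reward model together with a randomized rule for choosing contexts. The rule may depend on the model and on past contexts, actions, queries and observed rewards. The guarantee of CBM covers all such rules.

The budget is a non-decreasing integer sequence with $1\le B(t)\le T$, fixed before the game. An *informed* agent knows the whole sequence. An *uninformed* agent learns $B(t)$ in round $t$. Both know $T$ unless stated otherwise.

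**General Notations.** *Windows* are disjoint intervals $I_1,\dots,I_M$ of rounds, known to the agent. The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants only. We write
$$\alpha(M)=\sqrt d\,\min\big\{(AM)^{1/4},\sqrt d\big\}.$$

## 3 Lower Bounds for Budgets Shared by Many Windows

**Theorem 1 (Linear Bandits).** *Let $2\le A\le d$ and $B\ge Ad^2$. For any $M$ windows and any agent that makes at most $B$ queries, there are an instance and a window $I_j$ with*
$$\mathbb E[\mathrm{Reg}(I_j)]\gtrsim|I_j|\,\frac{\alpha(M)}{\sqrt B}.$$

The full proof is in Appendix A.

*Proof sketch.* Under a suitable Gaussian prior, $B$ queries leave variance of order $d/B$ in $\Omega(d)$ directions. The adversary can use this uncertainty for one *attack*. The attack causes regret of order $\alpha(M)/\sqrt B$ per round and withstands $10B/M$ queries.

It is not enough to attack the window with the fewest queries. The agent could test each window cheaply and save its budget for the one that fails the test. With i.i.d. data, testing a linear model is indeed much cheaper than learning it (Ingster et al., 2010; Kong and Valiant, 2018).

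To prevent testing, the adversary announces in every window a hyperplane that supposedly contains $\theta$. In the attacked window the announcement is true, so moving arms along the normal changes no reward. In the other windows it is false, and moving arms along the normal lets the adversary set their expected rewards. It sets them to the values that the agent would expect under attack. The feedback then has almost the same law in both cases. ∎

**Example 1 (Consequences for two arms).**

- **Sliding windows.** An agent that controls its regret on every interval of length $N\le T$ pays at least of order $\sqrt{d/B}\min\{(T/N)^{1/4},\sqrt d\}$ per round. The analysis of CBM bounds each unqueried round separately, so it applies to every interval. Its coefficient $d$ cannot be improved once $T\ge d^2N$.
- **Unknown horizon.** Take $d^2$ consecutive windows $(2^{j-1},2^j]$, starting arbitrarily late. An agent with a fixed budget that is not told the horizon has worst-case regret $\Omega(dT/\sqrt B)$ for infinitely many $T$. This is the rate that Efroni et al. obtain from the cube.

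### 3.1 Lower Bounds for Contextual Multi-Armed Bandits

A weaker effect is already present without linear structure.

**Theorem 2 (CMABs).** *There are universal constants $c,C>0$ with the following property. Suppose $\min\{S,M\}\ge C$ and $B\le cS\log\min\{S,M\}$. For any $M$ windows and any agent that makes at most $B$ queries, there are an instance and a window $I_j$ with $\mathbb E[\mathrm{Reg}(I_j)]\ge|I_j|/16$.*

See Appendix A.4 for the proof.

## 4 Confidence-Budget Matching with Audits

Suppose that the windows partition the rounds and that $b$ queries are available. Define
$$\ell=\log(e+b/d^2),\qquad\lambda=\min\{A,\log(4Ab)\},\qquad\bar\alpha(M,b)=\min\big\{\sqrt{d\ell}\,(AM\lambda)^{1/4},\ d\ell\big\}.$$
Algorithm 1 spends half of the budget on a CBM rule shared by all windows. It spends the other half on random audits. In each window, a fresh *auditor* uses these to correct the shared estimate. Appendix B specifies the auditors.

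> **Algorithm 1: Audited CBM**
>
> Set $V=dI$, $\hat\theta=0$, $\beta=4\sqrt{d\ell}$, $\tau^2=4d\ell/b$ and $n=b/(8M)$. In round $t\in I_j$:
>
> 1. Form the intervals $\langle x_{t,a},\hat\theta\rangle\pm\beta\|x_{t,a}\|_{V^{-1}}$. Let $\mathcal A_t$ contain the arms whose upper endpoint is at least every lower endpoint.
> 2. **CBM round.** If $s_t:=\max_{a\in\mathcal A_t}\|x_{t,a}\|_{V^{-1}}>\tau$, play and query a maximizer $x$. Set $V\leftarrow V+xx^\top$, and then $\hat\theta\leftarrow\hat\theta+V^{-1}x(R_t-\langle x,\hat\theta\rangle)$.
> 3. **Quiet round.** Otherwise, let the auditor of $I_j$ draw $a_t\in\mathcal A_t$. Independently, with probability $n/|I_j|$, query the reward for the auditor, unless $\lfloor b/2\rfloor$ audits have already been made.
>
> If $|I_j|\le n$, or if $\bar\alpha(M,b)\ge\min\{d\ell,\sqrt b\}$, quiet rounds instead play any arm of $\mathcal A_t$ without querying.

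**Theorem 3 (Linear Bandits).** *Algorithm 1 makes at most $b$ queries. For every instance and every fixed union $I$ of windows,*
$$\mathbb E[\mathrm{Reg}(I)]\lesssim d\ell\sqrt b+|I|\,\frac{\bar\alpha(M,b)}{\sqrt b}.$$

For $b\ge Ad^2$ we have $\bar\alpha(M,b)\lesssim\alpha(M)\log b$. So on windows of length at least $b\sqrt d$, Theorems 1 and 3 differ by $O(\log b)$, whatever $M$ and $T$ are. For $A=2$ and $b=2d^2$, they differ by a universal constant.

*Proof sketch for two arms.* The shared estimate has squared error $O(d\ell)$ in the $V$-norm. In quiet rounds, arms of $\mathcal A_t$ have $V^{-1}$-norm at most $\tau$. Gradient descent on $n$ audits therefore has average squared prediction error $O(\tau\sqrt{d\ell/n})=O(d\ell\sqrt M/b)$. The per-round regret is of the order of its square root. ∎

**Theorem 4 (CMABs).** *There is an agent that makes at most $b$ queries and satisfies, for every instance and every fixed union $I$ of windows,*
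$$\mathbb E[\mathrm{Reg}(I)]\lesssim b+|I|\sqrt{S\log(2\min\{S,M\})/b}.$$

Thus the budget threshold in Theorem 2 has the right order.

## 5 The Value of Knowing the Future Budget

We now return to time-varying budgets, with $T\ge2$.

**Theorem 5.** *In linear bandits, for every budget sequence and every instance, the bound*
$$\mathbb E[\mathrm{Reg}(T)]\lesssim d\sqrt T\log T+\sum_{t=1}^T\frac{\bar\alpha(M,B(t))}{\sqrt{B(t)}}$$
*is attained with $M=1$ by an informed agent, and with $M=\lfloor\log_2T\rfloor+1$ by an uninformed agent.*

*Proof.* Let phase $i$ consist of the rounds with $2^i\le B(t)<2^{i+1}$. In phase $0$, make no queries; each round costs at most $2$. In phase $i\ge1$, restart Algorithm 1 with $b=2^{i-1}$. Fewer than $2^i$ queries are made through phase $i$, so the budget is respected.

The informed agent treats each phase as one window. The uninformed agent uses windows of lengths $1,2,\dots,2^{M-1}$. Those that meet the phase form a fixed set, with total length at most twice that of the phase. Cutting the last one short cannot increase the regret. Apply Theorem 3 and sum over phases. ∎

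For the converse, one budget increase suffices. A *top-up sequence* has $B(t)=B_0$ for $t\le t_0$ and $B(t)=T$ afterwards. Let $\mathcal R(\pi,t_0)$ be the worst-case expected regret of agent $\pi$ under this sequence, and define
$$\mathrm{Price}(B_0)=\inf_{\pi\text{ uninformed}}\ \max_{T^{2/3}\le t_0\le T}\ \frac{\mathcal R(\pi,t_0)}{\inf_{\pi'\text{ informed}}\mathcal R(\pi',t_0)}.$$

**Theorem 6 (Price of an Unknown Budget).**

*(a) In linear bandits with $2\le A\le d$ and $Ad^2\le B_0\le T^{1/12}$, every uninformed agent has a top-up sequence and an instance with*
$$\mathbb E[\mathrm{Reg}(T)]\gtrsim\sum_{t=1}^T\frac{\alpha(\log T)}{\sqrt{B(t)}}.$$
*Moreover, $\mathrm{Price}(B_0)$ is within a factor $O(\log B_0)$ of $\min\{(\log T)^{1/4},\sqrt d/A^{1/4}\}$. For $A=2$ and $B_0=2d^2$,*
$$\mathrm{Price}(B_0)\asymp\min\big\{(\log T)^{1/4},\sqrt d\big\}.$$

*(b) In CMABs with $S$ larger than a universal constant and $T\ge S^{24}$,*
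$$\max_{B_0\le T^{1/12}}\mathrm{Price}(B_0)\asymp\sqrt{\log\min\{S,\log T\}}.$$

*Proof.* (a) Run the uninformed agent with constant budget $B_0$. Apply Theorem 1 to the windows $(2^{j-1},2^j]$ with $T^{2/3}\le2^j\le T$, of which there are $\Theta(\log T)$. Set $t_0=2^j$ for the resulting window. The agent behaves identically under the top-up sequence through round $t_0$. Hence
$$\mathcal R(\pi,t_0)\gtrsim t_0\,\alpha(\log T)/\sqrt{B_0}.$$

For every admissible $t_0$, we have $t_0/\sqrt{B_0}\ge T^{5/8}\gtrsim d\sqrt T\log T$. In particular, $\sum_tB(t)^{-1/2}\asymp t_0/\sqrt{B_0}$, which gives the first claim. The bounds of Theorem 5 likewise reduce to $O(t_0\bar\alpha(M,B_0)/\sqrt{B_0})$. Finally, Theorem 1 with the single window $[t_0]$ gives the informed lower bound $\Omega(t_0\alpha(1)/\sqrt{B_0})$. Taking ratios proves the remaining claims.

(b) Use Theorem 4 before the top-up, with one window if informed and with doubling windows otherwise. Afterwards, query every round and run UCB in each context. The extra regret $O(B_0+\sqrt{ST\log T})$ is again $O(T^{5/8})$.

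Every informed agent has regret $\Omega(t_0\min\{1,\sqrt{S/B_0}\})$. To see this, draw contexts uniformly and give each an independent random best arm, with gap a small multiple of $\min\{1,\sqrt{S/B_0}\}$. A context receives at most $B_0/S$ queries on average before the top-up, so Pinsker's inequality gives a constant error probability. Together with Theorem 4, this proves the upper bound on the price.

For the lower bound, use the dyadic windows from (a) and the largest $B_0$ allowed by Theorem 2. Every uninformed agent has regret $\Omega(t_0)$ for some $t_0$. The informed agent has regret $O(t_0/\sqrt{\log\min\{S,\log T\}})$. ∎

## 6 Related Work

**Sequential budgeted learning (Efroni et al., 2021).** The model, the CBM rule and the question about future budgets come from this work. Its bounds show that knowing the future is worth at most logarithmic factors for unrestricted action sets. They do not separate informed from uninformed agents. Merlis et al. (2021) study problem-dependent query guarantees without contexts.

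**Adaptive action sets (Jin, 2026).** This is the closest work technically. Without a budget, Jin proves the rate $\tilde\Theta(A^{1/4}\sqrt{dT})$ for $A\le d$ and $T\ge d^2$, which corresponds to $M=1$. Our single-window attack is a variant of Jin's block construction, with stopping rules that handle chosen query times. Our second auditor uses Jin's repair experts. Running Jin's algorithm on a random sample of each window gives about $A^{1/4}\sqrt{dM/B}$ per round. The new elements here are the forging argument, the shared CBM estimate under the audits, and the resulting tight dependence $M^{1/4}$.

**Label-efficient prediction and selective sampling.** Random querying is the method of Cesa-Bianchi et al. (2005), who also allow time-varying query rates. Dekel et al. (2012) analyze confidence-based querying against adaptive inputs. Regret on intervals was studied by Hazan and Seshadhri (2009) for changing environments. In our setting the model is fixed, and intervals are costly because they share a budget.

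**Contextual bandit tools.** Our first auditor combines gradient descent with the inverse-gap rule of Abe and Long (1999) and Foster and Rakhlin (2020). The fourth root reflects their dimension-free $T^{3/4}$ rate. Lemma 4 is a version of EXP4 with biased scores (Auer et al., 2002; Beygelzimer et al., 2011).

## 7 Summary and Discussion

Knowing the future budget can reduce the minimax regret by an unbounded factor, in both linear and tabular contextual bandits. The coefficient $d$ of CBM can be lowered to $\sqrt d\,(AM)^{1/4}$ when $AM\le d^2$, and no further, up to a logarithm of the budget. Several questions remain.

**Large budgets.** When $B$ is polynomial in $T$, our $\log B$ gap exceeds $(\log T)^{1/4}$. We do not determine the price in that regime.

**Weaker adversaries.** Our adversaries depend on the model and observe the queried rewards. The lower bounds do not cover contexts that are fixed in advance.

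**Other parameter ranges.** We have not determined the rate for $A>d$. Theorem 2 concerns constant per-round regret, and the tabular rate at finer accuracy is open.

## Appendix A: Proofs of the Lower Bounds

We draw the model from a prior and let the adversary make announcements, which the agent may ignore. The *history* contains the agent's random seed and all announcements, contexts, actions, queries and observed rewards. The agent's choices are functions of the history. Posteriors therefore do not depend on the seed, and the adversary can compute them. We write $\mathbb E_t$ for expectation given the history just before action $t$.

### A.1 Basic Lemmas

**Lemma 1.** *Let $\phi\sim N(\mu,\Omega^{-1})$ in $\mathbb R^p$, with $\operatorname{tr}\Omega\le p/(2s^2)$, and let $k\le p/2-1$. There is $U\in\mathbb R^{p\times k}$ with orthonormal columns such that $L=s\Omega^{1/2}U$ satisfies $\|L\|_{\rm op}\le1$ and $L^\top\phi\sim N(0,s^2I_k)$.*

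*Proof.* At least $p/2$ eigenvalues of $\Omega$ are at most $s^{-2}$. Choose the columns of $U$ in the span of their eigenvectors and orthogonal to $\Omega^{1/2}\mu$. ∎

**Lemma 2.** *Suppose $\mathbb EX=0$ and $\mathbb Ee^{X^2/\delta^2}\le2$, where $\delta\le1$. If $Z\sim N(0,1)$ is independent of $X$, then $\chi^2(X+Z\,\|\,Z)\le8\delta^4$.*

*Proof.* With $X'$ an independent copy of $X$, the divergence equals
$$\mathbb E[e^{XX'}-1-XX']\le\tfrac12\mathbb E[(XX')^2e^{|XX'|}]\le\tfrac12\big(\mathbb E[X^2e^{X^2/2}]\big)^2.$$
Now use $X^2e^{X^2/2}\le2\delta^2e^{X^2/\delta^2}$. ∎

### A.2 The Attack on One Window

Fix $\sigma>0$ and positive integers $D,m,n$ with $m\ge2$. Put $D'=\lfloor D/2\rfloor-1$, $s=\sigma/4$, $\Delta=s\sqrt{D'/m}$ and $K=2\cdot10^4$. Assume
$$A\le D',\qquad D'/m\ge K\sqrt A,\qquad n\sigma^2\le D,\qquad n\Delta^2\le10^{-5}mA.\tag{1}$$

Consider an auxiliary linear bandit with parameter $g\sim N(0,\sigma^2I_D)$. The attack consists of at most $m$ blocks and stops after the $n$-th query. It *expires* if its $m$-th block ends before that query.

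**Starting a block.** We verify below that the current posterior of $g$ is Gaussian, with precision $\Omega$ satisfying $\operatorname{tr}\Omega\le D/(2s^2)$. Lemma 1 gives $L$ such that $h=L^\top g\sim N(0,s^2I_{D'})$.

Consider four independent variables:

- a uniformly random $D'\times A$ matrix $W$ with orthonormal columns;
- $\rho\sim(s/\sqrt m)\chi_{D'}$;
- a uniform index $J\in[A]$;
- $h'\sim N(0,(1-1/m)s^2I_{D'})$.

Since $\rho We_J\sim N(0,s^2I/m)$, the sum $\rho We_J+h'$ has the law of $h$. The adversary draws the four variables from their conditional law given that this sum equals $h$. It announces $(W,\rho)$ and offers the arms $w_a=LWe_a$ throughout the block. They have norm at most $1$ and means
$$\xi_a=\rho\mathbf 1\{a=J\}+\zeta_a,\qquad\zeta=W^\top h'.$$
Given the announcement, $J$ is uniform and $\zeta\sim N(0,(1-1/m)s^2I_A)$ is independent of it.

**Ending a block.** The following conditions are checked at the start of the block and after each query:

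1. $\Delta/2\le\rho\le2\Delta$;
2. every value of $J$ has posterior probability at most $3/4$;
3. the posterior mean of $\exp(\|\zeta\|_\infty^2/(4s^2))$ is at most $200A$.

When one fails, the adversary announces $J$ and the block ends.

**The posterior.** Given $(W,\rho,J)$, the vector $\Omega^{1/2}g$ is Gaussian with covariance $I-UU^\top/m$, where $U$ is from Lemma 1. So the precision of $g$ is at most $\Omega/(1-1/m)$. Each query adds $w_aw_a^\top$ to the precision. The decision to end a block is a function of the history and adds no information. At each block start, the posterior is therefore Gaussian with
$$\operatorname{tr}\Omega\le(1-1/m)^{-m}(D/\sigma^2+n)\le8D/\sigma^2=D/(2s^2).$$

**Lemma 3.** *Against any agent, the attack expires with probability at most $1/10$. In each round in which it is running, every arm $a$ satisfies*
$$\mathbb E_t\big[\max_{a'}\xi_{a'}-\xi_a\big]\ge\Delta/16,\qquad\mathbb E_t\exp(\|\xi\|_\infty^2/\Delta^2)\le e^9.\tag{2}$$

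*Proof.* Let $\nu^2=4s^2\log(200A)$. By (1), $\nu\le\Delta/32$. Condition 3 and Jensen's inequality give $\mathbb E_t\exp(\|\zeta\|_\infty^2/\nu^2)\le e$, and hence $\mathbb E_t\|\zeta\|_\infty\le\nu$. By conditions 1 and 2, each arm has expected regret at least $\rho/4-2\nu\ge\Delta/16$. The second part of (2) follows from $\|\xi\|_\infty^2\le8\Delta^2+2\|\zeta\|_\infty^2$.

Call a block *short* if a condition fails after at most $r=2n/m$ of its queries. We bound this probability given the history before the block.

By Chebyshev's inequality, condition 1 fails with probability at most $4/D'\le0.01$. The quantity in condition 3 is a nonnegative martingale that starts at most at $\sqrt2A$. So it ever exceeds $200A$ with probability at most $0.01$.

For condition 2, assume $\rho\le2\Delta$ and stop the block after at most $r$ queries. Let $\hat J$ be the posterior mode at that time. Fix $\zeta$. Let $Q_a$ be the law of the stopped history when $J=a$, and let $Q_0$ be its law under the same rules when the means are $\zeta$. If $N_a$ counts queries of arm $a$, then $\mathrm{KL}(Q_0,Q_a)=\rho^2\mathbb E_{Q_0}[N_a]/2$. The Pinsker and Cauchy–Schwarz inequalities give
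$$\frac1A\sum_aQ_a(\hat J=a)\le\frac1A+\frac\rho2\sqrt{\frac rA}.$$
Averaged over $\zeta$, the left side is the expected largest posterior probability. That probability is always at least $1/A$, and it exceeds $1/A+1/4$ when condition 2 fails. Such a failure thus has probability at most $4\Delta\sqrt{r/A}\le0.02$.

The expected number of short blocks is therefore at most $0.04m$. Expiry requires at least $m/2$ short blocks, so Markov's inequality completes the proof. ∎

### A.3 Proof of Theorem 1

**Parameters.** If $d$ is below a universal constant, it suffices to prove regret $\Omega(1/\sqrt B)$ per round. Use the arms $\pm e_1$ and the parameters $\pm e_1/(4\sqrt B)$. The two histories have KL divergence at most $1/8$, so the average error probability in each round is at least $3/8$.

Now let $d$ be large, and put $D=\lfloor(d-3)/4\rfloor$, so that $D'\ge d/10$. By repeating arms, we may replace $A$ by $\min\{A,D'\}$. By discarding windows, we may replace $M$ by $\min\{M,\lfloor D'^2/(4K^2A)\rfloor\}$, which is at least $1$. These changes affect $\alpha(M)$ by a constant factor. Set
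$$m=\Big\lfloor\frac{D'}{K\sqrt{AM}}\Big\rfloor\ge2,\qquad n=\Big\lceil\frac{10B}M\Big\rceil\le\frac{11B}M,\qquad\sigma^2=\frac{\kappa d}B,\qquad\Gamma=\sigma\sqrt D,$$
where $\kappa>0$ is a sufficiently small universal constant.

We have $K\sqrt{AM}\le D'/m\le2K\sqrt{AM}$. It follows that $n\Delta^2/(mA)\le30K^2\kappa$, and also $n\sigma^2\le11\kappa d$. So (1) holds. Using $B\ge Ad^2$, we further obtain
$$\Delta\asymp\alpha(M)/\sqrt B,\qquad4\Delta\le\Gamma\le\sqrt\kappa,\qquad n\Delta^4\le A\sigma^2d\le\kappa.\tag{3}$$

Let $\theta=(1/2,\phi)$ with $\phi\sim N(0,10^4\sigma^2I_{d-1})$. We define a null world $\mathbb P_0$ and attack worlds $\mathbb P_1,\dots,\mathbb P_M$. Outside the windows, all arms are zero.

**The null world.** Here the adversary uses only the history and fresh randomness. The posterior of $\phi$ is therefore always the Gaussian regression posterior. The trace of its precision is at most
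$$\frac{d-1}{10^4\sigma^2}+B\le\frac{d-1}{2(50\sigma)^2}.$$
At the start of each window, Lemma 1 gives $L_0$ with $\|L_0\|_{\rm op}\le1$ such that, given the history,
$$(f,g):=L_0^\top\phi/50\sim N(0,\sigma^2I_{2D}),\qquad f,g\in\mathbb R^D.$$
The adversary announces a fresh vector $v\sim N(0,\sigma^2I_D)$. Write $\bar v=v/\|v\|$.

It then *simulates* the attack of Appendix A.2. It computes the attack's posteriors as if the observed rewards came from the arms $w_a$. It draws each announcement from its conditional law given the history in the auxiliary game. That is, $(W,\rho)$ is drawn from its prior and $J$ from its current posterior. The simulation never uses $g$.

Let $\bar\xi_{t,a}$ be the simulated posterior mean of $\xi_a$. Let $\bar f_t,\bar g_t$ be the null-world posterior means of $f,g$. The arms actually offered are
$$x_{t,a}=\Big(2\gamma_{t,a}\|v\|,\ \tfrac1{50}L_0(-\gamma_{t,a}\bar v,\ w_a)\Big),\qquad\gamma_{t,a}=\frac{\bar\xi_{t,a}-\langle w_a,\bar g_t\rangle}{\|v\|-\langle\bar v,\bar f_t\rangle}.$$
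Their mean rewards are
$$\langle x_{t,a},\theta\rangle=\langle w_a,g\rangle+\gamma_{t,a}\big(\|v\|-\langle\bar v,f\rangle\big).\tag{4}$$
By the choice of $\gamma_{t,a}$, the null-world posterior mean of (4) is exactly $\bar\xi_{t,a}$.

The window *halts* if the simulated attack expires, if $n$ queries have been made in it, or if one of the following fails before a round:
$$\Gamma/2\le\|v\|\le2\Gamma,\qquad|\langle\bar v,\bar f_t\rangle|\le\Gamma/4,\qquad\|\bar g_t\|\le5\Gamma.\tag{5}$$
After a halt, all arms are zero until the window ends. Before a halt, (2) gives $|\bar\xi_{t,a}|\le3\Delta\le\Gamma$, so $|\gamma_{t,a}|\le24$. Therefore $\|x_{t,a}\|^2\le(96\Gamma)^2+577/2500\le1$, and the arms are valid.

**The attack worlds.** World $j$ agrees with the null world before $I_j$. In $I_j$, the adversary announces $v=f$ and runs the real attack on $g$. It computes $x_{t,a}$ and the halting rule by the same functions of the history as above. After $I_j$, all arms are zero.

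Since $v=f$, the second term of (4) vanishes, and arm $a$ has mean $\xi_a$. Given the earlier history and $v$, we still have $g\sim N(0,\sigma^2I_D)$. So until it halts, the interaction in $I_j$ is the auxiliary game, and Lemma 3 applies.

**The worlds are close.** Compare the histories under $\mathbb P_0$ and $\mathbb P_j$ through the end of $I_j$. Announcements, contexts and decisions have the same conditional laws in both. The only differences are in the rewards queried in $I_j$ before it halts. There are at most $n$ of these.

In either world, such a reward has the conditional law of $\bar\xi_{t,a}+X+Z$, with $X$ centered and $Z$ an independent standard Gaussian. Under $\mathbb P_0$, $X$ is Gaussian with variance at most $10^4\sigma^2\le8\Delta^2$. Under $\mathbb P_j$, $X=\xi_a-\bar\xi_{t,a}$, so $X^2\le2\xi_a^2+18\Delta^2$ and (2) applies. In both cases, the hypothesis of Lemma 2 holds with $\delta=10\Delta$.

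Write $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$, and recall that $\mathrm{TV}^2\le H^2\le\chi^2$. By the triangle inequality, the two conditional reward laws have $H^2\le32\delta^4$. Their affinity $\int\sqrt{dP\,dQ}$ is thus at least $1-16\delta^4$. Backward induction over the history gives total affinity at least $(1-16\delta^4)^n$. By (3), for small $\kappa$,
$$\mathrm{TV}(\mathbb P_0,\mathbb P_j)\le\sqrt{32n\delta^4}\le1/10.$$

**Choosing the window.** Choose $j$ such that $I_j$ receives at most $B/M$ queries in expectation under $\mathbb P_0$. It reaches $n$ queries with $\mathbb P_0$-probability at most $1/10$.

Under $\mathbb P_0$, the processes $\langle\bar v,\bar f_t\rangle$ and $\bar g_t$ are martingales with second moments at most $\sigma^2$ and $\Gamma^2$. By the Chebyshev and Doob inequalities, (5) fails in $I_j$ with probability at most $4/D+16/D+1/25\le1/10$.

Transfer the union of these two events to $\mathbb P_j$, and add the probability of expiry. Then $I_j$ halts with $\mathbb P_j$-probability at most $4/10$. By (2), the regret $r_t$ in every round $t\in I_j$ satisfies, in world $j$,
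$$\mathbb E[r_t]\ge\Delta/32,\qquad\mathbb E[r_t^2]\le36\Delta^2.$$

**Fixing the parameter.** Markov's inequality gives $\mathbb P_j(\|\theta\|>1)\le\frac43\cdot10^4\sigma^2d\le10^4\kappa$. For small $\kappa$, Cauchy–Schwarz then gives $\mathbb E[r_t\mathbf 1\{\|\theta\|>1\}]\le\Delta/64$. Hence some $\theta$ in the unit ball has $\mathbb E[\mathrm{Reg}(I_j)\mid\theta]\ge|I_j|\Delta/64$. This $\theta$ and the adversary of world $j$ form the required instance. ∎

### A.4 Proof of Theorem 2

Discard windows so that $M\le S$. Put $k=\lfloor\frac12\log_3M\rfloor$ and $p=1/(40\sqrt M)$. For suitable $c$ and $C$, we have $B\le kS/10$.

Draw $\theta_u\in\{-1,0,1\}$ independently for each context, with $\mathbb P(\theta_u=1)=\mathbb P(\theta_u=-1)=1/40$. Arm $a\in\{-1,1\}$ has a Bernoulli reward with mean $1/2+a\theta_u/4$. In the null world, contexts depend only on the history and fresh randomness, so the posterior remains a product.

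At the start of a window, let $m_u$ be the posterior mean of $\theta_u$, and let $\pi_u^\pm$ be the posterior probability of $\pm1$. Call $u$ *usable* if it has been queried at most $k$ times and $|m_u|\le1/2$. A query changes any likelihood ratio by a factor of at most $3$. Thus usable contexts have $\pi_u^\pm\ge3^{-k}/40\ge p$.

At most $S/10$ contexts have more than $k$ queries. Also, $\mathbb E|m_u|\le1/20$ implies $\mathbb P(|m_u|>1/2)\le1/10$. By Markov's inequality, at least $2S/5$ contexts are usable with probability at least $4/5$.

In each window of the null world, the adversary announces a list that contains each usable context independently with probability $p$. It shows the first listed context until that context is queried, then the second, and so on. If the list is exhausted, it shows context $1$. It also shows context $1$ outside the windows.

World $j$ differs in how the list for $I_j$ is drawn. A usable context is included with probability $p(1\pm m_u)/(2\pi_u^\pm)$ if $\theta_u=\pm1$, and is omitted if $\theta_u=0$. The list has the same law as in the null world. Given the list, its parameters are independent signs with means $m_u$.

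The first query of a listed context is thus Bernoulli with mean $1/2+am_u/4$ in both worlds. The histories therefore have the same law in $I_j$ until the list is exhausted. Until then, each round of world $j$ has conditional expected regret at least $\frac12\cdot\frac14$.

Choose $j$ with at most $B/M$ expected queries in the null world. For large $M$, its list has length at least $pS/5$ with probability at least $3/4$. The window receives that many queries with probability at most $20k/\sqrt M\le1/4$. So the list survives with probability at least $1/2$, and the expected regret in world $j$ is at least $|I_j|/16$. Averaging over $\theta$ gives a fixed instance. ∎

## Appendix B: Proofs of the Upper Bounds

### B.1 Reducing Theorem 3 to the Audited Rounds

**The budget constraint is satisfied.** Since $s_t\le1$, the first $N$ CBM rounds, for $1\le N\le b$, satisfy
$$N\tau^2<\sum s_t^2\le2\log\det(V/d)\le2d\log(1+N/d^2)\le2d\ell.$$
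So their number stays below $b/2$. There are at most $\lfloor b/2\rfloor$ audits.

**The good event.** By Theorem 2 of Abbasi-Yadkori et al. (2011), with probability at least $1-1/b$, at all times
$$\|\hat\theta-\theta\|_V\le\sqrt d+\sqrt{\log\det(V/d)+2\log b}\le\beta.$$
On this event, $\mathcal A_t$ contains an optimal arm, and each of its arms has regret at most $4\beta s_t$. By Cauchy–Schwarz, the CBM rounds cost $O(d\ell\sqrt b)$ in total. Each quiet round costs at most $\min\{2,32d\ell/\sqrt b\}$. The complement of the event costs at most $2|I|/b$ in expectation.

This proves the theorem when $\bar\alpha(M,b)\ge\min\{d\ell,\sqrt b\}$. It also bounds the total cost of windows of length at most $n$ by $O(d\ell\sqrt b)$, since they contain at most $b/8$ rounds. From now on, assume
$$\varepsilon:=\sqrt{d\ell/b}\,(AM\lambda)^{1/4}<\min\{1,d\ell/\sqrt b\}.$$

**Subsampling.** Flip the audit coin in every round of the remaining windows. The number of heads has mean and variance at most $b/8$. By Chebyshev's inequality, the audit cap is reached with probability at most $4/b$. This event costs $O(|I|/b)$.

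Let $r'_t=\max_{a\in\mathcal A_t}\mu_t(a)-\mu_t(a_t)\ge0$, which equals the regret on the good event. The coin of round $t$ is independent of the past, the context and the action. Hence the expected sum of $r'_t$ over the quiet rounds of $I_j$ before the cap is $|I_j|/n$ times its expected sum over the audits. It remains to prove
$$\mathbb E\sum_{\text{audits in }I_j}r'_t\lesssim\varepsilon n.\tag{6}$$
The expected number of these audits is at most $n$.

**A potential.** Let $\vartheta$ be an adapted estimate that equals $\hat\theta$ until $I_j$ starts. Suppose that in CBM rounds it follows the update rule of $\hat\theta$, and that otherwise it changes only at audits. Put $\Phi=\|\vartheta-\theta\|_V^2$, which is initially at most $d$.

In a CBM round with noise $z$, the updated quantities satisfy $V_+(\vartheta_+-\theta)=V(\vartheta-\theta)+zx$. Since $VV_+^{-1}V\preceq V$, the expected increase of $\Phi$ is at most
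$$\|x\|_{V_+^{-1}}^2\le\log(\det V_+/\det V).$$
These bounds sum to at most $d\ell$. As $\Phi\ge0$,
$$\mathbb E[\text{net decrease of }\Phi\text{ at the audits of }I_j]\le2d\ell.\tag{7}$$

### B.2 The Gradient Auditor ($\lambda=A$)

This auditor keeps one such estimate $\vartheta$ and runs in polynomial time. Let $G_a$ be the gap of $a\in\mathcal A_t$ according to $\vartheta$, and put $\gamma=A/\varepsilon$. The auditor gives probability $p_a=1/(A+\gamma G_a)$ to every arm except one greedy arm, which receives the remaining mass. After an audit of $x$, it sets
$$\vartheta\leftarrow\vartheta+\eta V^{-1}x(R_t-\langle x,\vartheta\rangle),\qquad\eta=\sqrt M/4.$$

Let $e_a=\langle x_{t,a},\vartheta-\theta\rangle$, and let $*$ be the best arm of $\mathcal A_t$. The regret of $a$ relative to $*$ is $G_a-G_*+e_a-e_*$. We have
$$\sum_ap_aG_a\le\frac A\gamma,\qquad\sum_ap_ae_a\le\frac\gamma2\sum_ap_ae_a^2+\frac1{2\gamma},\qquad-e_*\le\frac\gamma2p_*e_*^2+\frac{A+\gamma G_*}{2\gamma}.$$
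So the conditional mean of $r'_t$ is at most $2\varepsilon+\gamma\sum_ap_ae_a^2$.

Here $\eta\tau^2=\varepsilon^2/A\le1$. An audit of $a$ therefore changes $\Phi$ in expectation by at most
$$-2\eta e_a^2+\eta^2\tau^2(e_a^2+1)\le-\eta e_a^2+\eta^2\tau^2.$$
By (7), the audits satisfy $\mathbb E\sum e_{a_t}^2\le2d\ell/\eta+\eta\tau^2n=65n\varepsilon^2/A$. This proves (6).

### B.3 The Repair Auditor ($\lambda=\log(4Ab)$)

This auditor runs exponential weights over a countable set of experts, and we make no claim about its running time. Start from a prior $w_0$ and fix $\eta\le1/(7A)$. Let $Q_a$ be the fraction of the current weight that recommends $a$. Play $a\in\mathcal A_t$ with probability $p_a=(1-|\mathcal A_t|\eta)Q_a+\eta$. After an audit, multiply the weight of each expert that recommended $a$ by $e^{Y_a}$, where
$$Y_a=\big(\eta R_t\mathbf 1\{a_t=a\}+3\eta^2\big)/p_a.$$
For an expert $e$, write $\mu_t(e)$ and $Y_e$ for the values at its recommended arm.

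**Lemma 4.** *Suppose the means lie in $[-1,1]$, the noise is $1$-subgaussian, and the expected number of audits is at most $n$. Every expert $e^*$, possibly chosen in hindsight, satisfies*
$$\mathbb E\sum_{\rm audits}\big(\mu_t(e^*)-\mu_t(a_t)\big)\le40A\eta n+\frac2\eta\,\mathbb E\log\frac1{w_0(e^*)}.$$

*Proof.* Use $\eta/p_a\le1$ and $e^y\le1+y+y^2$ for $y\le3/2$. Conditionally on the past and the context,
$$\mathbb E\exp\big(\pm\eta R_t\mathbf 1\{a_t=a\}/p_a\big)\le\exp\big(\pm\eta\mu_t(a)+3\eta^2/p_a\big).$$
The minus sign shows that $Z'=\sum_ew_0(e)\exp\big(\sum_{\rm audits}(\eta\mu_t(e)-Y_e)\big)$ has mean at most $1$. Thus $\mathbb E\log Z'\le0$.

Let $Z$ be the total weight, and put $y_a=\eta\mu_t(a)+6\eta^2/p_a$. We have $|y_a|\le7\eta$, $Q_a\le2p_a$ and $\|Q-p\|_1\le2A\eta$. The plus sign bounds the expected increase of $\log Z$ at an audit by
$$\sum_aQ_a(y_a+y_a^2)\le\eta\sum_ap_a\mu_t(a)+40A\eta^2.$$
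Keeping only the term of $e^*$ in the final values of $Z$ and $Z'$ gives
$$\eta\sum_{\rm audits}\mu_t(e^*)\le\log Z+\log Z'+2\log(1/w_0(e^*)).$$
Take expectations. ∎

An expert is a finite list of triples $(i,a,\pm)\in[b]\times[A]\times\{+,-\}$. A list of length $k$ has prior weight $\frac12(4Ab)^{-k}$. Each expert keeps its own estimate $\vartheta$, as in Appendix B.1.

Consider a quiet round preceded by $i-1$ audits in the window. For each of its triples $(i,a,\pm)$, the expert adds $\pm(\varepsilon/\tau^2)V^{-1}x_{t,a}$ to its estimate. It recommends the best arm of $\mathcal A_t$ under the result, and keeps the changes only if the round is audited. Its recommendation thus does not depend on the current coin.

We build $e^*$ along the realized history. At each audit, while some $a\in\mathcal A_t$ has $|\langle x_{t,a},\vartheta-\theta\rangle|>\varepsilon$, append the triple for $a$ whose sign opposes this error. Each such repair lowers $\Phi$ by at least $2\varepsilon^2/\tau^2-\varepsilon^2/\tau^2$. By (7), the expected length of $e^*$ is at most $8d^2\ell^2/(b\varepsilon^2)$. Since $\varepsilon\le d\ell/\sqrt b$,
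$$\mathbb E\log\frac1{w_0(e^*)}\le\frac{9\lambda d^2\ell^2}{b\varepsilon^2}=\frac{72n\varepsilon^2}A.$$
At every audit, $e^*$ recommends an arm within $2\varepsilon$ of the best arm of $\mathcal A_t$. Lemma 4 with $\eta=\varepsilon/(7A)$ now gives (6). This completes the proof of Theorem 3. ∎

### B.4 Proof of Theorem 4

The bound is trivial if $b<4S$. Otherwise, put $k=\lfloor b/(4S)\rfloor$. On the first $2k$ appearances of each context, query each arm $k$ times. This uses at most $b/2$ queries and costs at most $b/2$.

Let $\hat a(u)$ be the empirically better arm and $G_u$ its true gap. Drawing these samples in advance defines both for every $u$. Hoeffding's inequality gives $\mathbb P(G_u>y)\le e^{-ky^2}$. If $M\ge S$, play $\hat a(u)$ in all other rounds. The claim then follows from $\mathbb E\max_uG_u\lesssim\sqrt{\log(2S)/k}$.

If $M<S$, treat the other rounds as quiet, and audit them with the probabilities and cap of Algorithm 1. Windows of length at most $n=b/(8M)$ cost at most $b/8$ in total. In each other window, run exponential weights over the sets $F\subseteq[S]$. Expert $F$ recommends $\hat a(u)$ for $u\notin F$ and the other arm for $u\in F$.

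Let the prior include each context independently with probability $\delta=(2M)^{-2}$. Put $\varepsilon^2=\log(1/\delta)/k$ and $F^*=\{u:G_u>\varepsilon\}$. This expert has regret at most $\varepsilon$ per round, and
$$\mathbb E\log\frac1{w_0(F^*)}\le S\delta\log(1/\delta)+2S\delta\lesssim S/M.$$
Lemma 4 with $\eta=\sqrt{S/b}/14$ bounds the expected regret on the audits by $O(n\varepsilon+n\sqrt{S/b})$. The subsampling argument of Appendix B.1 completes the proof. ∎
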